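# The Parallel Complexity of Linear Programming Relaxations of Boolean Constraint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which combinatorial problems have a linear programming relaxation that can be solved exactly in NC. We answer this for the basic relaxation of unweighted Boolean constraint problems. Fix any finite set of hard relations and soft 0/1 predicates, at least one predicate being non-constant. We show that comparing the optimum of the relaxation with a threshold is in L, NL-complete, logspace equivalent to bipartite matching, or P-complete, and we determine which case holds. Since bipartite matching was recently placed in NC, every such relaxation is in NC or is P-complete. For Max CSP, where there are no hard relations, the criterion is short. The relaxation is in NC if one constant fractional assignment is optimal for all the predicates, or if every predicate is an OR of at most two ANDs of literals with no literal in common. In every other case it is P-complete.

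## 1 Introduction

Many approximation algorithms begin by solving a Linear Programming (LP) relaxation, and this step is hard to parallelize. LP is P-complete [5]. Trevisan and Xhafa [17] showed that it remains so for packing and covering programs, although these have an NC approximation scheme, due to Luby and Nisan [13]. They read their theorem as an obstacle to three uses of the LP technique: bipartite matching, Set Cover and Max SAT.

Hardness of a class of programs does not pass to its subclasses, however, and these examples have turned out to behave differently. Průša and Werner [15] proved, problem by problem, that the relaxations of Set Cover, Max SAT and several other problems are P-complete. On the other hand, Chatterjee, Ghosh, Gurjar, Raj and Thierauf [2] proved that bipartite matching is in NC (see also [10]). By classical reductions [6, 7, 14], their result carries over to the relaxations of Vertex Cover and Max 2SAT.

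It is then natural to ask which relaxations fall on which side, and whether any other behavior occurs. The known classifications of Boolean constraint problems concern the integer problem [1, 4, 8], or say when the relaxation is exact [9]. We know of no earlier classification of the cost of solving the relaxation itself.

In this paper we give one, for the basic LP relaxation of unweighted instances. It covers every finite Boolean language of hard relations and soft predicates in which some predicate is non-constant, and so includes Max CSP, Max Ones and Min Ones. Apart from some degenerate languages, which we classify too, only two behaviors occur.

* If every constraint becomes supermodular after complementing some of its arguments, the relaxation is equivalent to bipartite matching, and so is in NC.
* Otherwise the relaxation is P-complete, and every tighter relaxation is P-hard.

The arguments to be complemented are chosen separately for each constraint, so the first class contains NP-hard problems such as Max DICUT and Max $k$-AND. The second contains, for instance, Max CSP over the predicate $x\wedge(y\vee z)$ applied to literals. Our hardness results also hold for integer-valued soft constraints. The reduction to matching is proved for predicates only.

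The main step is geometric. We show that a constraint that cannot be made supermodular has a face, in the subdivision induced by its relaxation, that is a copy of the triangle $x+y+z=1$. We then use this triangle to simulate circuits. Three-variable equations play a similar role in [15], and we enforce equations through the objective function as in [17]. Our way of obtaining constants adapts the usual core argument of constraint satisfaction.

### Preliminaries

A *soft constraint* is a function $f:\{0,1\}^r\to\mathbb Z$. It is a *predicate* if its values lie in $\{0,1\}$. A *hard constraint* is a nonempty relation $R\subseteq\{0,1\}^r$, which we treat as the function equal to $0$ on $R$ and to $-\infty$ elsewhere. A *language* $\Gamma$ is a fixed finite set of constraints containing a non-constant soft constraint.

An instance $I$ is a list of constraints $f_C\in\Gamma$, each applied to a tuple $\mathbf x_C$ of distinct variables. Entries may be repeated, which amounts to weights written in unary. We denote by $Z(I)$ the maximum of $\sum_C f_C(\mathbf x_C)$ over 0/1 assignments.

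The *envelope* $\hat f(\mathbf z)$ is the largest expectation of $f$ under a distribution on $\{0,1\}^r$ with mean $\mathbf z$. The basic relaxation of $I$ is

$$
\max\ \sum_C \hat f_C(\mathbf x_C)\qquad\text{subject to}\quad \mathbf x\in[0,1]^n. \tag{LP1}
$$

Writing the distributions as variables makes this a linear program of polynomial size. We denote its optimum by $Z^*(I)$, which is $-\infty$ if the program is infeasible. The problem BLP($\Gamma$) is: "Given $I$ and a rational $d$, is $Z^*(I)\ge d$?" The problem BM is: "Given a bipartite graph and $k$, does every matching have at most $k$ edges?" Reductions are logspace many-one unless we say otherwise.

The envelope is concave and polyhedral, and it agrees with $f$ on 0/1 points. For $\boldsymbol\lambda\in\mathbb Q^r$, the maximizers of $\hat f(\mathbf z)+\boldsymbol\lambda^T\mathbf z$ form a polytope with 0/1 vertices, which we call a *cell* of $f$. We write $Q_f$ for the cell with $\boldsymbol\lambda=\mathbf 0$. Every face of a cell is a cell, as one sees by perturbing $\boldsymbol\lambda$. The cells of a relation $R$ are the faces of $\operatorname{conv}R$. The full-dimensional cells of a soft constraint cover the cube.

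A *literal* is $x$ or $1-x$. We use four further notions.

* A constraint is *tame* if, after complementing some of its arguments, it is supermodular: $f(\mathbf a\wedge\mathbf b)+f(\mathbf a\vee\mathbf b)\ge f(\mathbf a)+f(\mathbf b)$ for all $\mathbf a,\mathbf b$. For a relation this means closure under $\wedge$ and $\vee$.
* A constraint is *linear* if it is an affine function, or a relation defined by equations $x_i=0$, $x_i=1$, $x_i=x_j$ and $x_i+x_j=1$.
* $\Gamma$ is *diagonal* if there is $\tau\in[0,1]$ such that $(\tau,\dots,\tau)\in Q_f$ for all $f\in\Gamma$.
* $\Gamma$ is *monotone* if all its soft constraints are nondecreasing and all its relations are closed under $\vee$, or if all its soft constraints are nonincreasing and all its relations are closed under $\wedge$.

## 2 Constants, Linear Terms and Cells

We first note that our reductions may repeat a variable within a constraint.

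**Fact 1** *Let $r$ be the largest arity in $\Gamma$. An instance $I$ with repeated variables can be turned in logspace into a proper instance $I'$ with $Z^*(I')=rZ^*(I)$ and $Z(I')\ge rZ(I)$.*

*Proof:* Make copies $x^{(s)}$ of each variable, for $s\in\mathbb Z_r$. Replace $f(x_1,\dots,x_k)$ by the $r$ constraints $f(x_1^{(s+1)},\dots,x_k^{(s+k)})$. Giving all copies of a variable the same value proves both lower bounds. Averaging the copies and using concavity gives $Z^*(I')\le rZ^*(I)$. □

**Fact 2** *Let $G,H$ be concave polyhedral functions on a cube, possibly taking the value $-\infty$. Suppose that $H$ is finite at some maximizer of $G$. For every large integer $M$, the maximizers of $MG+H$ are exactly the points that maximize $H$ among the maximizers of $G$.*

*Proof:* Subdivide the set where both functions are finite into finitely many polytopes on which both are affine. For large $M$, the function $MG+H$ orders the vertices of these polytopes lexicographically by $(G,H)$. □

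A *gadget* is a fixed instance, possibly with repeated variables, in which some variables are external and the rest are internal. Its *value* is the function of the external variables obtained by maximizing the objective of (LP1) over the internal ones. Each copy of a gadget gets its own internal variables.

A polytope $P$ is *definable* if there is a gadget whose value is maximized exactly on $P$, and which attains this value with 0/1 internal variables at each 0/1 point of $P$. If $P$ is definable and has 0/1 vertices, then its coordinate projections are definable too.

**Lemma 3** *If $\Gamma$ is not diagonal, then the point $(s,t)=(0,1)$ is definable.*

*Proof:* For each $f\in\Gamma$ and each 0/1 maximizer $\mathbf a$ of $f$, apply $f$ to the tuple that has $s$ where $a_i=0$ and $t$ where $a_i=1$. At $(0,1)$ every term is at its maximum. Hence $(s,t)$ is optimal exactly when the map $\varphi(z)=s+(t-s)z$, applied coordinatewise, sends each $Q_f$ into itself.

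If an optimal point had $|t-s|<1$, the iterates of $\varphi$ would converge to a constant $\tau$. Every $Q_f$ would then contain $(\tau,\dots,\tau)$, which is excluded. So the optimal set lies in $\{(0,1),(1,0)\}$. Being convex, it is $\{(0,1)\}$. □

**Lemma 4** *Let $\Gamma$ be neither diagonal nor monotone. For some $\gamma>0$ there are gadgets with values $\gamma x+\mathrm{const}$ and $-\gamma x+\mathrm{const}$, attained with 0/1 internal variables when $x\in\{0,1\}$. Every cell of every $f\in\Gamma$ is definable.*

*Proof:* Suppose a soft constraint $g$ increases by $\gamma>0$ along an edge of the cube. Apply $g$ to $x$ in the direction of that edge, and to $s,t$ in place of the fixed coordinates $0,1$. Let $G$ be the gadget of Lemma 3. The function $H=\hat g-\gamma x$ is constant on the maximizers of $G$, where $x$ is arbitrary. By Fact 2, the gadget $MG+\hat g$ has value $\gamma x+\mathrm{const}$. In the same way, a decreasing edge gives a negative slope.

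Suppose only one kind of edge occurs. By symmetry, assume that all soft constraints are nondecreasing, so that we have positive slopes. Since $\Gamma$ is not monotone, some relation $R$ contains $\mathbf a,\mathbf b$ but not $\mathbf a\vee\mathbf b$. Then $R'=\{\mathbf c\in R:\mathbf c\le\mathbf a\vee\mathbf b\}$ has no greatest element.

If every strictly positive $\boldsymbol\lambda$ had a unique maximizer over $R'$, then by connectedness all would have the same one, and it would be a greatest element. So some positive rational $\boldsymbol\lambda$ is maximized on a face of $\operatorname{conv}R'$ of positive dimension. After a small perturbation this face is an edge. The edge is definable by Fact 2, using $R$, the constant $0$ and positive slopes.

The ends of this edge have the same positive weight, so they are incomparable. The edge therefore projects onto the segment $x+y=1$, which is thus definable. Combine the gadget for this segment, taken with large multiplicity, with a positive slope $\gamma y$. Since $\gamma y+\gamma x$ is constant on the segment, Fact 2 shows that the resulting value is $-\gamma x+\mathrm{const}$.

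Repetition makes the two slopes equal in absolute value. Finally, copies of $f$ and of these two gadgets give a positive multiple of $\hat f(\mathbf z)+\boldsymbol\lambda^T\mathbf z$, up to an additive constant, for any rational $\boldsymbol\lambda$. □

## 3 The P-completeness of Relaxations with a Non-tame Constraint

Let $F$ be a polytope with 0/1 vertices. Two coordinates that are non-constant on $F$ are *equivalent* if they are equal or complementary on $F$. Let $e(F)$ be the number of equivalence classes. Clearly $e(F)\ge\dim F$.

On a triangle, every non-constant coordinate is a barycentric coordinate or the complement of one. We call a triangle *full* if it has three classes. A full triangle therefore projects onto

$$
\{(z_1,z_2,z_3)\in[0,1]^3:\ \ell_1+\ell_2+\ell_3=1\}, \tag{1}
$$

where $\ell_i$ is a literal of $z_i$.

**Lemma 5** *Let $Q$ be a polytope with 0/1 vertices, no face of which is a full triangle. Then $Q$ is obtained from the cube by fixing some coordinates and imposing inequalities $\ell+\ell'\le1$, where $\ell,\ell'$ are literals of two distinct coordinates that are non-constant on $Q$.*

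*Proof:* We begin with an observation. Let $F$ be a face of dimension $d\ge1$, and suppose that all its facets $F'$ satisfy $e(F')=d-1$. Choose coordinates $z_1,\dots,z_d$ that parametrize the affine hull of $F$. They also determine the points of $F'$, so they represent all its $d-1$ classes. Hence either one of them is constant on $F'$, or two of them are equivalent on $F'$. In these coordinates, every facet of $F$ thus has one of the equations

$$
z_i=0,\qquad z_i=1,\qquad z_i=z_j,\qquad z_i+z_j=1. \tag{2}
$$

We claim that $e(F)=\dim F$ for every face $F$ of $Q$. Take a counterexample $F$ of least dimension $d$. The claim is clear for points and segments, so $d\ge2$, and the observation applies to $F$.

Some non-constant coordinate $y$ is equivalent to none of $z_1,\dots,z_d$. Write $y=a_0+\mathbf a^T\mathbf z$ on $F$. Since $y$ is 0/1-valued on vertices, $\mathbf a$ has at least two nonzero entries. On each facet, $y$ is constant or equivalent to some $z_i$. Therefore

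($*$) for every facet normal $\mathbf n$ there is $\theta$ such that $\mathbf a+\theta\mathbf n$ has at most one nonzero entry.

The last two equations in (2) hold at the center of the cube. The facet hyperplanes of a bounded polytope have no common point, so some facet has an equation of one of the first two kinds. By ($*$), $\mathbf a$ has exactly two nonzero entries, say $a_1$ and $a_2$.

Suppose $d\ge3$. The facet normals span $\mathbb R^d$, so some normal has $n_3\ne0$. By (2) it has at most one other nonzero entry. For $\theta\neq0$, the vector $\mathbf a+\theta\mathbf n$ is then nonzero in position 3 and in one of positions 1 and 2. For $\theta=0$ it is nonzero in positions 1 and 2. This contradicts ($*$).

So $d=2$, and $F$ projects bijectively onto the unit square or onto a triangle. On the corners of the square $y$ would take at least three values. Hence $F$ is a triangle with $e(F)=3$, contrary to the hypothesis. This proves the claim.

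Since $e(Q)=\dim Q$, the affine hull of $Q$ is defined by its constant coordinates and its equivalences. Each equivalence is a pair of inequalities of the required form. The observation, applied to $Q$, gives the required form for the facets. □

**Lemma 6** *If no cell of $f$ is a full triangle, then $f$ is tame.*

*Proof:* If $f$ is a relation, discard the coordinates that are constant on it. In both the hard and the soft case, the maximal cells now have no constant coordinate, and they cover the set where $\hat f$ is finite. By Lemma 5, each maximal cell is cut out of the cube by inequalities $\ell+\ell'\le1$. All these inequalities are tight at the center $\mathbf h$ of the cube, so every maximal cell contains $\mathbf h$.

Fix one maximal cell, and consider the face on which all its inequalities $\ell+\ell'\le1$ are tight. This face is nonempty and invariant under $\mathbf z\mapsto\mathbf 1-\mathbf z$. It therefore contains a 0/1 point $\mathbf u$ together with $\mathbf 1-\mathbf u$, and $\hat f$ is affine on the segment between them. If $\hat f(\mathbf z)+\boldsymbol\lambda^T\mathbf z$ is maximized at the midpoint $\mathbf h$ of this segment, it is also maximized at both ends. So every maximal cell contains $\mathbf u$ and $\mathbf 1-\mathbf u$.

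Complement arguments so that $\mathbf u=\mathbf 0$. Every inequality $\ell+\ell'\le1$ of every maximal cell now holds at $\mathbf 0$ and at $\mathbf 1$. It therefore has the form $z_i\le z_j$.

Let $f(\mathbf a)$ and $f(\mathbf b)$ be finite, and take a maximal cell containing $\mathbf z=(\mathbf a+\mathbf b)/2$. Thresholding the coordinates of $\mathbf z$ preserves inequalities $z_i\le z_j$, so this cell contains $\mathbf a\wedge\mathbf b$ and $\mathbf a\vee\mathbf b$. Since $\hat f$ is affine on the cell and concave,

$$
f(\mathbf a\wedge\mathbf b)+f(\mathbf a\vee\mathbf b)=2\hat f(\mathbf z)\ge f(\mathbf a)+f(\mathbf b).\qquad\square
$$

**Theorem 7** *Let $\Gamma$ be neither diagonal nor monotone, and let some constraint of $\Gamma$ be non-tame. Then BLP($\Gamma$) is P-complete. Moreover, it is P-hard to distinguish $Z(I)\ge K$ from $Z^*(I)<K$, given $I$ and $K$.*

*Proof:* Membership in P is clear. By Lemmas 4 and 6, a triangle of the form (1) is definable, and so are its edges. Two of its three literals have the same sign, so one edge projects onto $x+y=1$. Using this segment to introduce complementary variables, we can impose $\ell_1+\ell_2+\ell_3=1$ on any three literals. Lemma 3 lets us fix variables to $0$ or $1$.

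We reduce from the Circuit Value Problem [11] with `NOT` and `OR` gates. Take a variable $t_k\in[0,1]$ for each gate. Fix the inputs to their values and the output to $1$. For a `NOT` gate $k$ with input $j$, impose $t_k+t_j=1$. For an `OR` gate $k$ with inputs $i,j$, take new variables $p,q,w\in[0,1]$ and impose

$$
(1-t_i)+p+q=1,\qquad (1-t_j)+p+w=1,\qquad (1-t_k)+t_i+w=1.
$$

If $t_i=0$, these equations force $p=q=0$ and $t_k=w=t_j$. If $t_i=1$, they force $w=0$, $t_k=1$, $p=t_j$ and $q=1-t_j$. By induction on depth, the system is solvable over $[0,1]$ if and only if the circuit outputs 1. In that case it has a 0/1 solution.

Replace each equation by its gadget, and let $K$ be the sum of the maxima of all the gadgets used. The objective reaches $K$ exactly when every gadget is at its maximum. So $Z(I)\ge K$ if the circuit outputs 1, and $Z^*(I)<K$ otherwise. Fact 1 removes repeated variables, and the whole construction takes logarithmic space. □

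The second statement of the theorem shows that any relaxation whose optimum always lies between $Z(I)$ and $Z^*(I)$ is P-hard.

## 4 The Relaxations Equivalent to Bipartite Matching

The supermodular predicates are the 2-monotone ones [3]. We recall the proof, and compute the envelope.

**Lemma 8** *A predicate is tame if and only if it is a disjunction of at most two conjunctions of literals, $T_1$ and $T_2$, with no literal in common. In that case*

$$
\hat f(\mathbf z)=\max\{\,p+q:\ p,q\ge0,\ \ p+q\le1,\ \ p\le\ell\ (\ell\in T_1),\ \ q\le\ell\ (\ell\in T_2)\,\},
$$

*where the variable of an absent conjunction is set to $0$.*

*Proof:* Let $f$ be supermodular, and let $R=f^{-1}(1)$. Then $R$ is closed under $\wedge$ and $\vee$. Suppose $\mathbf c\le\mathbf a\le\mathbf b$ with $\mathbf a\in R$ and $\mathbf b,\mathbf c\notin R$. The pair $\mathbf a$, $\mathbf b+\mathbf c-\mathbf a$ has meet $\mathbf c$ and join $\mathbf b$, which violates supermodularity.

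Hence $R=U\cup D$, where $U$ consists of the tuples whose whole upper set lies in $R$, and $D$ is defined dually. If $\mathbf a,\mathbf a'\in U$ and $\mathbf b\ge\mathbf a\wedge\mathbf a'$, then $\mathbf b=(\mathbf b\vee\mathbf a)\wedge(\mathbf b\vee\mathbf a')\in R$. So $U$ is closed under $\wedge$, and is either empty or a conjunction of positive literals. Dually, $D$ is empty or a conjunction of negative literals.

Conversely, given $T_1$ and $T_2$, complement arguments so that $T_1$ is positive and $T_2$ is negative. Any distribution with mean $\mathbf z$ gives a feasible pair $p=\Pr[T_1]$, $q=\Pr[T_2\wedge\neg T_1]$. In the other direction, take a feasible pair, draw $\theta$ uniformly from $[0,1)$, and set $a_i=1$ when $\theta<z_i$. Then $T_1$ holds for $\theta<p$ and $T_2$ holds for $\theta\ge1-q$. This proves the formula, and shows that thresholding is an optimal distribution. At $\mathbf z=(\mathbf a+\mathbf b)/2$, its optimality is the supermodular inequality. □

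**Theorem 9** *Suppose that all constraints of $\Gamma$ are tame and all its soft constraints are predicates. Then BLP($\Gamma$) reduces to BM. For feasible instances, a half-integral optimal solution of (LP1) can be found in NC.*

*Proof:* A relation closed under $\wedge$ and $\vee$ is defined by constants and implications. By thresholding, its convex hull is defined by the corresponding linear constraints. Together with Lemma 8, this rewrites (LP1) as a program on $N$ variables in $[0,1]$ with constraints $\ell=0$ and $\ell+\ell'\le1$. Its objective is the sum of a set $O$ of the variables.

As in [17], we give each literal $\ell$ its own variable $y_\ell$, and move the equations $y_v+y_{\bar v}=1$ into the objective. Delete the literals constrained to be $0$, put $M=2|O|+1$, and consider

$$
\begin{array}{lll}
\max & M\sum_\ell y_\ell+\sum_{v\in O}y_v & \\
\text{subject to} & y_\ell+y_{\ell'}\le1 & \text{for each constraint }\ell+\ell'\le1\\
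& y_v+y_{\bar v}\le1 & \text{for each variable }v\\
& 0\le y_\ell\le1 & \text{for each literal }\ell.
\end{array}\tag{LP2}
$$

This is a weighted fractional stable set problem, so it has a half-integral optimum [14]. A half-integral solution with some $y_v+y_{\bar v}<1$ has value at most $MN-M/2+|O|<MN$. The solutions with all these sums equal to 1 correspond to the feasible points of our program, and have value at least $MN$. Hence the optimum of (LP2) is $MN+Z^*(I)$ if $I$ is feasible, and is less than $MN$ otherwise.

Take the bipartite double cover of the graph of (LP2), and replace each vertex by as many twins as its weight. By [14] and König's theorem, the optimum of (LP2) equals the total weight of its variables minus half the size of a maximum matching in this graph. This gives the reduction to BM.

A maximum matching can be found in NC, by padding the graph and using the perfect matching algorithm of [2]. Alternating reachability then gives a minimum vertex cover, and from it a half-integral optimal solution. □

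**Theorem 10** *Let $\Gamma$ be neither diagonal nor monotone, and let its constraints be all tame but not all linear. Then BM reduces to BLP($\Gamma$).*

*Proof:* We first find a definable triangle $\ell_1+\ell_2\le1$ in the unit square. A non-affine soft constraint is non-affine on some square face of the cube. Its envelope divides that square into two triangles, which are cells. A tame relation that is not linear has a projection onto two coordinates with exactly three tuples, since otherwise its defining implications would follow from equations. In both cases Lemma 4 gives the triangle.

The value of the corresponding gadget is polyhedral. So for some fixed $\kappa>0$, it falls short of its maximum by at least $\kappa\max(0,\ell_1+\ell_2-1)$.

Given a bipartite graph with vertex set $V$, take a variable for each vertex $v$. Let $\ell_v$ be its literal with the sign of $\ell_1$ if $v$ is on the left, and with the sign of $\ell_2$ if $v$ is on the right. By Lemma 4, add the term $\gamma\ell_v$ for each vertex. On each edge put $\lceil\gamma/\kappa\rceil$ copies of the triangle gadget.

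Given any solution, lower each left literal by the largest violation on its edges. The vertex terms lose no more than the edge gadgets gain. So $Z^*(I)$ is a known constant plus $\gamma$ times the fractional stable set number. In a bipartite graph that number is $|V|$ minus the size of a maximum matching. Fact 1 completes the reduction. □

**Remark 11** *If multiplicities may be written in binary, the languages of Theorem 10 become P-complete.* The same construction, with scaled multiplicities, encodes maximum weight stable set in bipartite graphs. This contains minimum cut, which is P-complete for binary capacities [12]. Indeed, take the incidence graph of a network, and weight each arc by its capacity and each node by its outgoing capacity. Delete the source and the arcs incident to the sink. The maximum weight of a stable set is then the total capacity minus the minimum cut.

## 5 The Classification

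Let SAT($\Gamma$) be the Boolean satisfiability problem for the relations of $\Gamma$ together with the constants $0$ and $1$. When these relations are all closed under $\vee$, or all closed under $\wedge$, Allender et al. [1] show that SAT($\Gamma$) is in L, NL-complete or P-complete, and they determine which.

**Theorem 12** *Let $\Gamma$ be a language. The first of the following cases that applies describes BLP($\Gamma$).*

1. *If $\Gamma$ is diagonal, or all its constraints are linear, the problem is in L.*
2. *If $\Gamma$ is monotone, the problem is in L, NL-complete or P-complete, according to which of these holds for SAT($\Gamma$).*
3. *If all constraints are tame, the problem is at least as hard as BM. If moreover the soft constraints are predicates, it is equivalent to BM and lies in NC.*
4. *Otherwise the problem is P-complete.*

*Proof:* If $\Gamma$ is diagonal, then $Z^*(I)=\sum_C\max f_C$.

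If all constraints are linear, the equations $x_i=x_j$ and $x_i+x_j=1$ divide the variables into components. Each component is infeasible, has a single solution, or has one free parameter in $[0,1]$, on which the objective is affine. All this can be computed in L using undirected connectivity [16].

In case 2, assume by symmetry that the soft constraints are nondecreasing and the relations are closed under $\vee$. Let $\mathbf x$ be feasible for (LP1), and round all its coordinates up. On each constraint, the result is the join of the tuples in the support of an optimal distribution. So it satisfies the relations and does not lower the objective.

Thus $Z^*(I)=Z(I)$, and for feasible instances this value is attained at the greatest satisfying assignment. Feasibility, and each bit of that assignment, can be found with one query to SAT($\Gamma$). The classes L, NL and P are closed under logspace Turing reductions, which gives the upper bound.

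Conversely, take an instance of SAT($\Gamma$) and supply its constants by the gadget of Lemma 3. The relaxation reaches the maximum of this gadget exactly when the instance has a fractional solution. Rounding up turns such a solution into a Boolean one. With Fact 1, this reduces SAT($\Gamma$) to BLP($\Gamma$).

Case 3 follows from Theorems 9 and 10 and from [2]. Case 4 is Theorem 7. □

A monotone language without hard relations is diagonal, and linear constraints are tame. With Lemma 8 we obtain the following.

**Corollary 13** *Let $\Gamma$ consist of predicates only. Then BLP($\Gamma$) is in NC if $\Gamma$ is diagonal, or if every predicate is a disjunction of at most two conjunctions of literals with no literal in common. Otherwise it is P-complete.*

## 6 Conclusions

For unweighted Boolean problems built from hard relations and soft predicates, the basic relaxation is either P-complete or no harder than bipartite matching. One case of Theorem 12 remains open for integer-valued soft constraints: we do not know whether every tame language is then in NC. This question includes minimizing a sum of submodular functions of arity four with unary weights. Such functions cannot all be expressed by cuts [18], so the proof of Theorem 9 does not extend to them. We also leave open the classification over domains with more than two elements.
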